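# Optimal selection schedules for online Adatron learning, with and without the margin restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a linear classifier trained by the online Adatron rule, and ask which labels it should query. We assume noiseless Gaussian data, a random initialization, a fixed learning rate $\eta\in(0,2]$, and a stream length proportional to the dimension $d\to\infty$. Cui, Mignacco and Mori (2026) optimized threshold schedules for this problem numerically. We first solve it exactly, over all policies that see the current sample only through its margin. Under a label budget, the unique optimum queries intermediate margins. When mistakes cost $1$ and queries cost $\Delta<1/2$, every optimum queries small margins. With $bd$ labels and a long enough stream, the best error is of order $e^{-\kappa b}$ with $\kappa<0.203$, while the error of the myopic policy is at least $\exp(-O(b^{2/3}))$. We then show that the restriction to margins is costly. For every horizon, nontrivial budget and price $\Delta<1/2$, reading one more projection of the sample strictly improves the optimum. With unrestricted memory and computation, and a long enough stream, selection alone brings the unmodified Adatron rule to error $2^{-(1-o(1))b}$. No selection rule can improve this exponent.

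## Introduction

When labels are expensive, an online learner follows two rules. One updates the weights, and the other decides which samples are labeled. Often the update is given and only the selection can be designed. How much can selection alone achieve?

Cui, Mignacco and Mori (2026), henceforth CMM, pose this question for the Adatron rule (Anlauf and Biehl, 1989) in high dimensions. They derive *myopic* policies, which optimize the next step. They also compute schedules that optimize the whole run, within the family of *intermediate-margin* policies, which query margins between two thresholds. This family contains the *inner-margin* policies, whose lower threshold is zero. Their optimization is numerical and non-convex, and they note that it need not find global optima. They also leave open what is lost by selecting on the margin only.

We address both points in their realizable Gaussian model, for learning rates $\eta\in(0,2]$. Our **main contributions** are:

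- We find the globally optimal margin policy under a label budget, including against randomized and history-dependent competitors. It is determined by one scalar, and is always of intermediate-margin type. We give the order of its error, and bound how far inner-margin and myopic policies fall behind.
- We solve the cumulative-cost problem over the same class for $\Delta<1/2$. This proves the collapse onto inner-margin policies that CMM observed. For $\eta=2$, we show that their $K/t$ heuristic stops learning below a critical $K$, and we identify the $K$ that attains the optimal leading cost.
- We show that margin policies are never optimal among all selection rules. Under a label budget and for long streams, we determine the best error exponent of an unrestricted rule. It is $\ln 2$, more than $3.4$ times the best exponent of a margin policy.

The table summarizes the budget results for $\eta=2$, with $bd$ labels, at least $2^bd$ samples and large $b$. Exponents are rounded.

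| Selection rule | Final error of Adatron |
|---|---|
| Myopic policy of CMM | at least $\exp(-Cb^{2/3})$ |
| Any inner-margin schedule | at least $e^{-0.160\,b}/\pi$ |
| Best margin policy | of order $e^{-0.202\,b}$ |
| Best unrestricted rule | $e^{-(0.693+o(1))\,b}$ |

### Related works

**Stream-based active learning.** Dasgupta, Kalai and Monteleoni (2009) and Yan and Zhang (2017) show that the $\eta=2$ update learns halfspaces with $\tilde O(d\log(1/\epsilon))$ labels. Yan and Zhang already sample from an intermediate band. These bounds do not identify the optimal schedule or its constant. Hanneke and Yang (2021) and Réveillard et al. (2025) study the rates at which mistakes trade against queries. Cui and Lu (2026) give sharp asymptotics for a two-stage procedure on a pool.

**Optimal schedules in high dimensions.** Describing online perceptron learning by a single overlap is classical (Biehl and Riegler, 1994). Kinouchi and Caticha (1992) optimize the update rule, also with selected examples, and Rattray and Saad (1997) optimize it over a whole horizon. We keep the update fixed. Our threshold equation (4) has the form of the reservation-price equation of sequential search (McCall, 1970).

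**Volume halving and teaching.** The idea of gaining one bit per label by bisecting the version space goes back at least to Seung, Opper and Sompolinsky (1992); see also Freund et al. (1997) and Cui, Saglietti and Zdeborová (2019). The matching counting bound is due to Kulkarni, Mitter and Tsitsiklis (1993). In iterative machine teaching (Liu et al., 2017), a teacher who knows the target steers a gradient learner by choosing its examples. Our last construction combines these two ideas, with a selector that must first learn the target from the same label budget.

## 1 Problem setup

**Online active classification.** The target $\beta\sim\mathcal N(0,I_d)$, the initialization $w_0\sim\mathcal N(0,q_0I_d)$ and the samples $x_1,\dots,x_n\sim\mathcal N(0,I_d/d)$ are independent, and $n=\lfloor t_Fd\rfloor$. Labels are $y=\operatorname{sign}\langle\beta,x\rangle$. At each round a decision $\sigma\in\{0,1\}$ is made. If $\sigma=0$, the learner predicts $\operatorname{sign}\langle w,x\rangle$ and does not see the label. If $\sigma=1$, it receives $y$ and updates

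$$
w\leftarrow w-\eta\,\mathbb 1[y\langle w,x\rangle<0]\,\langle w,x\rangle\,x ,\qquad \eta\in(0,2]. \tag{1}
$$

**Selection policy.** A *selector* chooses $\sigma$ from $w_0$, the samples seen so far including the current one, the labels already queried, and private randomness.

A *margin policy* queries with probability $p_i(Z)$ at round $i$, where $Z=\sqrt d\langle w,x\rangle/\|w\|$ is the normalized margin. The function $p_i$ is chosen before $x_i$ is drawn, and may depend on the whole past. Our lower bounds for margin policies allow it to depend on $\beta$ as well. The optimal schedules depend on time only.

**Cost metrics.** Let $\theta$ be the angle between $w$ and $\beta$, so that the generalization error is $\varepsilon=\theta/\pi$. The first objective is the expected final error with at most $\gamma n$ queries, where $\gamma\in(0,1)$. We write $b=\gamma t_F$. The second is the expectation of $\mathcal R=(\mathcal M+\Delta\mathcal Q)/d$. Here $\mathcal M$ counts wrong predictions, $\mathcal Q$ counts queries, and $\Delta\in(0,1/2)$ as in CMM.

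**Notation.** The limit $d\to\infty$ is always taken first, and round $i$ corresponds to time $t=i/d$. We write $\rho=\cos\theta$ and $s=\sin\theta$. The standard normal density is $G$, its upper tail is $\bar\Phi$, and $\psi(z)=\int_z^\infty\bar\Phi=G(z)-z\bar\Phi(z)$. The positive constants $c,C$ may change from line to line and never depend on $d$. Each Result below is proved in the appendices.

## 2 Closed-form description of the training dynamics

For $z\ge0$, define

$$
\varphi_\rho(z)=\eta sz\,G(\rho z/s)-\tfrac12\eta^2\rho z^2\,\bar\Phi(\rho z/s),\qquad e_\rho(z)=\bar\Phi(\rho z/s).
$$

These are the progress made by querying a sample of margin $z$, and the probability of misclassifying it. A *control* is a measurable family of functions $p_t:[0,\infty)\to[0,1]$. In expectations, $p_t$, $\varphi_\rho$ and $e_\rho$ are evaluated at $|Z|$, with $Z\sim\mathcal N(0,1)$.

**Result 2.1 (Scalar dynamics).** *For a margin policy, let $p_t$ be the even part of the function used at time $t$. Let $\rho_t$ solve*

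$$
\dot\rho=\mathbb E[p_t\varphi_\rho],\qquad\rho_0=0. \tag{2}
$$

*Up to errors that vanish in probability, uniformly in $t\le t_F$ and over policies, the overlap at time $t$ is $\rho_t$. Likewise $\mathcal Q/d=\int\mathbb E p_t\,dt$ and $\mathcal R=\int L(\rho_t,p_t)\,dt$, where*

$$
L(\rho,p)=\mathbb E[\Delta p+(1-p)e_\rho].
$$

Equation (2) is the system of CMM with the norm of $w$ eliminated. It is convenient to set $\ell=-\ln\sin\theta$, $\zeta=|Z|\cot\theta$ and

$$
g(z)=\eta zG(z)-\tfrac12\eta^2z^2\bar\Phi(z),\qquad\Gamma(z)=\int_0^zg .
$$

For $\rho>0$ we have $\varphi_\rho(|Z|)=(s^2/\rho)\,g(\zeta)$. Every solution of (2) satisfies

$$
\dot\ell=\mathbb E[p_t\,g(\zeta)],\qquad \cot\theta_t\le\eta t/\pi . \tag{3}
$$

**Remark 2.2.** Appendix A proves two facts about $g$.

1. It is positive on $(0,\infty)$, vanishes at $0$ and at $\infty$, and is strictly increasing and then strictly decreasing.
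2. For every $\lambda\ge0$, the set $\{\bar\Phi+\lambda g\ge\Delta\}$ is an interval $[0,z]$ with $0<z<\infty$.

## 3 Minimizing the final error

### 3.1 The optimal margin policy

For $H>0$, let $\tau_H(\rho)>0$ be the unique solution of

$$
\mathbb E(\varphi_\rho-\tau)_+=H\tau, \tag{4}
$$

and set $\Lambda_H(\rho)=\int_0^\rho dr/\tau_H(r)$. Let $P_H$ be the rule that queries if and only if $\varphi_\rho(|Z|)\ge\tau_H(\rho)$. Solving (2) under $P_H$ turns this rule into a deterministic schedule.

**Result 3.1 (Optimal schedule under a budget).** *For every $t_F>0$ and $\gamma\in(0,1)$, the least expected error of a margin policy converges to*

$$
\varepsilon^\star=\frac1\pi\arccos\Big(\min_{H>0}\Lambda_H^{-1}(Ht_F+b)\Big).
$$

*The optimal control is unique up to null sets. It is $P_H$, with $H$ chosen so that the budget is exactly spent at time $t_F$. For $t>0$, it queries $z_t^-\le|Z|\le z_t^+$, with $0<z_t^-<z_t^+<\infty$.*

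The family searched by CMM therefore contains the global optimum among margin policies. Inner-margin schedules are strictly suboptimal at every budget $\gamma<1$.

### 3.2 Comparison with inner-margin and myopic policies

Define

$$
\kappa=\max_z g(z),\qquad\kappa_{\rm in}=\max_z\frac{\Gamma(z)}z<\kappa .
$$

The myopic policy of CMM queries when the expected decrease of the error exceeds a fixed price $\nu$. In our notation, its condition is $\tan\theta\cdot g(\zeta)>\pi\nu$.

**Result 3.2 (Error exponents).** *Let $t_F\ge1$. The following hold in the dynamics (2), with constants depending only on $\eta$.*

1. *The optimal error satisfies $c\,(e^{-\kappa b}+1/t_F)\le\varepsilon^\star\le C\,(e^{-\kappa b}+1/t_F)$.*
2. *A control that respects the budget and is nonincreasing in $|Z|$ at all times has $\varepsilon\ge e^{-\kappa_{\rm in}b}/\pi$.*
3. *For any price $\nu$ at which it respects the budget, the myopic policy has $\varepsilon\ge\exp(-C(1+b)^{2/3})$.*

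The exponent $\kappa$ is largest at $\eta=2$, where $\kappa\approx0.2025$ and $\kappa_{\rm in}\approx0.1603$. At the value $\eta=1/2$ used in several figures of CMM, $\kappa\approx0.101$.

The myopic policy loses exponential convergence because a fixed price makes almost any early query look worthwhile. It spends labels on a band much wider than the region where $g$ is appreciable.

## 4 Minimizing the cumulative cost

### 4.1 The optimal margin policy

The myopic policy for this objective queries when $e_\rho\ge\Delta$. Its running cost $L_0(\rho)=\mathbb E\min(\Delta,e_\rho)$ decreases strictly from $\Delta$ to $0$.

For $h\in(0,\Delta)$, let $\rho_h=L_0^{-1}(h)$. For $\rho\le\rho_h$, define $\lambda_h(\rho)\ge0$ by

$$
\mathbb E\min(\Delta-\lambda\varphi_\rho,\ e_\rho)=h. \tag{5}
$$

Let $\tilde P_h$ be the rule that queries if and only if $e_\rho+\lambda_h(\rho)\varphi_\rho\ge\Delta$.

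**Result 4.1 (Optimal schedule for the cumulative cost).** *For every $t_F>0$ and $\Delta\in(0,1/2)$, the least expected cost of a margin policy converges to*

$$
\mathcal R^\star=\min_{0<h<\Delta}\Big\{ht_F+\int_0^{\rho_h}\lambda_h(\rho)\,d\rho\Big\}.
$$

*Up to null sets, the optimal controls are exactly the rules $\tilde P_h$ with $h$ a minimizer. They are inner-margin policies. For $0<t<t_F$ their threshold strictly exceeds the myopic threshold at the same $\rho$, and the two agree at $t_F$.*

To describe long horizons, set

$$
A(z)=\frac{\Delta z+\psi(z)}{\Gamma(z)},\qquad z^\circ=\bar\Phi^{-1}(\Delta).
$$

**Result 4.2 (Cost of myopia).** *The function $A$ has a unique minimizer $z^\star$, and $z^\star>z^\circ$. For fixed $\eta$ and $\Delta$, as $t_F\to\infty$,*

$$
\mathcal R^\star=A(z^\star)\ln t_F+O(1),\qquad \mathcal R^{\rm myopic}=A(z^\circ)\ln t_F+O(1).
$$

*As $\Delta\uparrow1/2$, $A(z^\star)$ stays bounded, while $A(z^\circ)\sim1/(\pi\eta(1/2-\Delta)^2)$.*

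### 4.2 The $K/t$ heuristic

CMM propose to query when $|\langle w,x\rangle|\le K/t$. Take $\eta=2$ and set $k=K/\sqrt{q_0}$. Let $z_c\approx1.04$ be the maximizer of $\Gamma(z)/z$, and let $k_c=\sqrt{\pi/2}/\kappa_{\rm in}\approx7.82$. For $k>k_c$, the equation

$$
\sqrt{2/\pi}\;k\,\Gamma(z)=z \tag{6}
$$

has two positive roots, $z_-(k)<z_c<z_+(k)$.

**Result 4.3 (A transition in the heuristic).** *For $\eta=2$, the following hold in the dynamics (2) as $t\to\infty$.*

1. *If $k<k_c$, the error converges to a positive limit and the cost grows linearly.*
2. *If $k>k_c$, the cost is $(A(z_+(k))+o(1))\ln t$.*
3. *One has $z^\star>z_c$. Hence $k^\star=\sqrt{\pi/2}\,z^\star/\Gamma(z^\star)$ attains the optimal coefficient $A(z^\star)$.*

CMM read a value $K^\circ$ off the myopic policy. It is the value for which $z^\circ$ solves (6). When $\Delta>\bar\Phi(z_c)\approx0.149$, $z^\circ$ is the smaller root, so the $K^\circ/t$ rule converges to a different regime from the policy it was derived from. The table gives rounded coefficients of $\ln t$, together with $k^\star$.

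| $\Delta$ | Optimal | Myopic | $K^\circ/t$ | $k^\star$ |
|---|---|---|---|---|
| 0.1 | 0.79 | 0.87 | 0.87 | 8.8 |
| 0.2 | 1.47 | 2.12 | 1.52 | 8.4 |
| 0.4 | 2.78 | 18.8 | 4.92 | 8.1 |

In these examples, the best value of $k$ lies only slightly above the value at which learning stops.

## 5 Beyond margin policies

The error depends on $w$ only through $\theta$, so one might expect the margin to carry everything a selector can use. It does not, because the selector can know more about $\beta$ than $w$ does. The initialization already shows this. The iterate retains a component along $w_0$, and the selector knows that this component is noise.

**Result 5.1 (Margin policies are never optimal).** *Fix $t_F>0$. For every $\gamma\in(0,1)$, some selector respects the budget and has limiting expected error strictly below $\varepsilon^\star$. For every $\Delta\in(0,1/2)$, some selector has limiting expected cost strictly below $\mathcal R^\star$. These selectors see the sample only through $\langle w,x\rangle$ and $\langle w_0,x\rangle$. Limits are understood as upper limits.*

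Under a label budget, we can determine how large the gain becomes.

**Result 5.2 (Optimal exponent over all selectors).** *Let $t_F\ge1$, and keep the update (1) with any fixed $\eta\in(0,2]$.*

1. *Every selector that respects the budget satisfies*
$$
\liminf_{d\to\infty}\mathbb E\varepsilon\ge\frac1\pi\max\Big(2^{-b},\frac1{e\,t_F}\Big).
$$
2. *For every $\delta\in(0,1)$ there is $C=C(\delta,\eta)$ such that, for all $b$ and $t_F$, some selector respects the budget and satisfies*
$$
\limsup_{d\to\infty}\mathbb E\varepsilon\le C\max\Big(2^{-b},\frac1{t_F}\Big)^{1-\delta}.
$$

The selector in part 2 first learns $\beta$ for itself, at nearly one bit per label. It then queries rare samples on which $w$ is confidently wrong. Each such sample moves $w$ a long way, so this second phase uses an arbitrarily small fraction of the budget.

For small target errors and long streams, the best margin policy thus needs $\ln2/\kappa>3.4$ times as many labels as the best selector. This holds at every learning rate in $(0,2]$.

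## Conclusions

For the Adatron rule in the realizable Gaussian model, both scheduling problems of CMM have exact solutions among margin policies. Each solution is fixed by one scalar. The solutions confirm the shapes found numerically and quantify the cost of myopia. Outside the margin class, both optima can always be improved. Under a budget, selection alone reaches the counting limit on the error exponent.

### Limitations and perspectives

We assume isotropic Gaussian inputs, noiseless labels, $\eta\le2$ and $\Delta<1/2$, and we take $d\to\infty$ before long horizons. The selector of Result 5.2 stores all labeled samples and evaluates posterior probabilities; we make no claim about its running time. Over all selectors, we determine only the exponent of the final error. The exact optimum at finite horizon and the optimal cumulative cost for the update (1) remain open.

## References

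- J. K. Anlauf, M. Biehl (1989). The AdaTron: an adaptive perceptron algorithm. *Europhys. Lett.* 10.
- M. Biehl, P. Riegler (1994). On-line learning with a perceptron. *Europhys. Lett.* 28.
- H. J. Brascamp, E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- H. Cui, Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- H. Cui, F. Mignacco, F. Mori (2026). Towards optimal selection schedules for online active learning. arXiv:2610.23477.
- H. Cui, L. Saglietti, L. Zdeborová (2019). Large deviations for the perceptron model and consequences for active learning. arXiv:1912.03927.
- S. Dasgupta, A. T. Kalai, C. Monteleoni (2009). Analysis of perceptron-based active learning. *JMLR* 10.
- P. Diaconis, D. Freedman (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* 12.
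- Y. Freund, H. S. Seung, E. Shamir, N. Tishby (1997). Selective sampling using the query by committee algorithm. *Machine Learning* 28.
- S. Hanneke, L. Yang (2021). Toward a general theory of online selective sampling. *AISTATS*.
- O. Kinouchi, N. Caticha (1992). Optimal generalization in perceptrons. *J. Phys. A* 25.
- S. R. Kulkarni, S. K. Mitter, J. N. Tsitsiklis (1993). Active learning using arbitrary binary valued queries. *Machine Learning* 11.
- W. Liu et al. (2017). Iterative machine teaching. *ICML*.
- J. J. McCall (1970). Economics of information and job search. *Quart. J. Econ.* 84.
- M. Rattray, D. Saad (1997). Globally optimal on-line learning rules for multi-layer neural networks. *J. Phys. A* 30.
- W. Réveillard, V. Saketos, A. Proutiere, R. Combes (2025). Minimizing human intervention in online classification. arXiv:2510.23557.
- H. S. Seung, M. Opper, H. Sompolinsky (1992). Query by committee. *COLT*.
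- S. Yan, C. Zhang (2017). Revisiting perceptron: efficient and label-optimal learning of halfspaces. *NeurIPS*.

## Appendix A. Derivation of the scalar dynamics

In statements about finite $d$, $o(1)$ denotes a term that vanishes in probability, uniformly in time. "With high probability" means with probability tending to one.

### A.1 Dynamics under any selector

Let $u$ be a unit vector determined by $\beta$ and the history up to time $t_0$. Set $\rho^u=\langle w,u\rangle/\|w\|$ and $Z^u=\sqrt d\langle u,x\rangle$. Write $Z^*$ for $Z^u$ when $u=\beta/\|\beta\|$. An update replaces $\rho^u$ by

$$
\frac{\rho^u-\eta ZZ^u/d}{\sqrt{1-(2\eta-\eta^2\|x\|^2)Z^2/d}} .
$$

Expand this on the event that $Z^2,(Z^u)^2\le\sqrt d$ and $\|x\|^2\le2$. The complement has superpolynomially small probability, and the increment is always at most $2$ in absolute value. Since $\|x\|^2-1$ has $L^4$ norm $O(d^{-1/2})$, the increment equals

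$$
d^{-1}\big(-\eta ZZ^u+(\eta-\eta^2/2)\rho^uZ^2\big)
$$

plus a remainder of $L^2$ norm $O(d^{-3/2})$.

Over $O(d)$ rounds, the remainders sum to $O(d^{-1/2})$. By Doob's inequality, so do the centered main terms. Hence, uniformly over selectors and margin policies,

$$
\rho^u_t=\rho^u_{t_0}+\int_{t_0}^t\mathbb E\Big[\sigma\,\mathbb 1[ZZ^*<0]\big(-\eta ZZ^u+(\eta-\tfrac{\eta^2}2)\rho^uZ^2\big)\,\Big|\,\text{past},\beta\Big]dt'+o(1). \tag{7}
$$

The numbers of queries and mistakes, divided by $d$, are likewise within $o(1)$ of their compensators.

Take $u=\beta/\|\beta\|$, so that $Z^*=\rho Z+sZ'$ with $Z'$ an independent standard normal. Given $|Z|=z$, a mistake has probability $e_\rho(z)$. The integrand of (7), without $\sigma$, has conditional mean

$$
\eta sz\,\psi(\rho z/s)+(\eta-\eta^2/2)\rho z^2\,\bar\Phi(\rho z/s)=\varphi_\rho(z).
$$

The integrand is at least $-\eta\max(-\rho,0)Z^2$, and $\rho_0=o(1)$. Gronwall's lemma gives $\rho_t\ge-o(1)$. It follows that $\rho_t$ is nondecreasing up to $o(1)$.

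For $\rho\ge0$ the integrand is nonnegative, so the drift is at most

$$
\mathbb E\varphi_\rho\le\eta s\,\mathbb E\big[|Z|\,G(Z\cot\theta)\big]=\eta s^3/\pi .
$$

Since $d\cot\theta=s^{-3}d\rho$, every selector satisfies

$$
-o(1)\le\cot\theta_t\le\eta t/\pi+o(1). \tag{8}
$$

The same calculation gives the inequality in (3). The identity in (3) follows from $d\ell=\rho s^{-2}d\rho$.

### A.2 Proof of Result 2.1

For a margin policy, the drift in (7) is $\mathbb E[p_t\varphi_\rho]$. This function and $L(\rho,p_t)$ are Lipschitz in $\rho$ on compact subsets of $(-1,1)$, uniformly in $p_t$. By (8), $\rho$ stays in such a subset with high probability. Gronwall's lemma, applied along each realization of the control, proves the result. ∎

Lower bounds for (2) therefore transfer to all margin policies. Conversely, a schedule with continuous thresholds is implemented by using $p_{i/d}$ at round $i$. If it spends $b$ in the limit, stopping at the hard budget removes $o(d)$ queries and does not change the limit.

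### A.3 Proof of Remark 2.2

Since $\eta\le2$, we have $g(z)\ge\eta z\psi(z)>0$. In particular $g(z)\ge ce^{-z^2}$ for $z\ge1$. Differentiation gives $g'=\eta GD$, where

$$
D(z)=1-(1-\eta/2)z^2-\eta\,\frac{z\bar\Phi(z)}{G(z)},\qquad \frac{z\bar\Phi(z)}{G(z)}=\int_0^\infty e^{-r-r^2/(2z^2)}dr .
$$

The integral increases strictly from $0$ to $1$. Thus $D$ decreases strictly from $1$ and is eventually negative, which proves the first fact.

Next, $(\bar\Phi+\lambda g)'=G\,(\lambda\eta D-1)$ changes sign at most once, from positive to negative. The function $\bar\Phi+\lambda g$ starts at $1/2>\Delta$ and tends to $0$. This proves the second fact. ∎

Finally, maximizing over $\eta$ gives $g\le G^2/(2\bar\Phi)$, with equality when $\eta z\bar\Phi=G$. The right side is maximal where $2z\bar\Phi=G$, at $z\approx0.612$. Hence $\eta=2$ maximizes $\kappa$, and the maximum is below $0.203$.

## Appendix B. Schedules for the final error

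### B.1 Proof of Result 3.1

The function $\tau\mapsto\mathbb E(\varphi_\rho-\tau)_+-H\tau$ decreases strictly from a positive value to $-\infty$. So $\tau_H(\rho)$ is well defined and continuous in $(H,\rho)$. Also $\tau_H\le\eta s^3/(\pi H)$, so $\Lambda_H$ maps $[0,1)$ onto $[0,\infty)$.

*Lower bound.* For any control, (4) gives

$$
\dot\rho=\mathbb E[p(\varphi_\rho-\tau_H)]+\tau_H\,\mathbb Ep\le\tau_H(\rho)\,(H+\mathbb Ep).
$$

The level sets of $\varphi_\rho$ are null, so equality holds exactly when $p=P_H$ almost everywhere. Dividing by $\tau_H$ and integrating, we obtain

$$
\Lambda_H(\rho_{t_F})\le Ht_F+b\qquad\text{for all }H>0. \tag{9}
$$

*Attainment.* Let $r_H(\rho)$ be the query probability of $P_H$. Under $P_H$, we have $\dot\rho=\tau_H(\rho)(H+r_H(\rho))$. The right side is positive and jointly continuous. The solution is therefore unique and continuous in $H$, and so is the label count $\int_0^{t_F}r_H(\rho_t)\,dt$.

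By (3), $\rho_t$ stays in a compact subset of $[0,1)$ that does not depend on $H$. On this set, $\tau_H\to0$ and $r_H\to1$ uniformly as $H\to\infty$.

As $H\to0$, $r_H\to0$ uniformly. To see this, take a sequence along which $H\to0$, $\rho$ converges and $\tau_H(\rho)\to\tau\in[0,\infty]$. If $\tau=\infty$, the claim is clear. Otherwise (4) gives $\tau\ge\sup\varphi_\rho$ at the limit point, and the query probability again vanishes.

Some $H$ therefore spends exactly $b\in(0,t_F)$. For this $H$, the rule $P_H$ gives equality in (9), which proves optimality and the formula. Any other optimal control must also give equality, so it coincides with $P_H$. For $t>0$ we have $\rho_t>0$, and the shape of the query set follows from Remark 2.2. ∎

### B.2 Proof of Result 3.2

Write $T=\tan\theta$. The variable $\zeta$ has density $2TG(T\zeta)$ on $[0,\infty)$. Let $\ell_F$ denote the final value of $\ell$.

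*Part 1.* By (3), $\ell_F\le\kappa b$ and $\cot\theta\le\eta t_F/\pi$. This proves the lower bound.

For the upper bound, fix a large target $\ell_F$ and let $z_0$ maximize $g$. Query everything up to time $1$, after which $T\le C$. Then query when

$$
\zeta\in[z_0,z_0+\delta],\qquad\delta=e^{(\ell-\ell_F)/2},
$$

and stop when $\ell=\ell_F$. The query probability is at least $c\delta e^{-\ell}$. Since $g'(z_0)=0$, we have $1/g\le1/\kappa+C\delta^2$ on this band. The labels and the time used are therefore at most

$$
1+\int_0^{\ell_F}\Big(\frac1\kappa+C\delta^2\Big)d\ell\le\frac{\ell_F}\kappa+C,\qquad 1+C\int_0^{\ell_F}\frac{e^\ell}{\delta}\,d\ell\le Ce^{\ell_F}.
$$

Choose $\ell_F=\min(\kappa b,\ln t_F)-C$. If this value is not large, the claimed bound is trivial.

*Part 2.* The weight $p(T\zeta)G(T\zeta)$ is nonincreasing in $\zeta$. It is thus a positive mixture of indicators of intervals $[0,z]$. Hence $\mathbb E[pg]\le\kappa_{\rm in}\mathbb Ep$, and $\ell_F\le\kappa_{\rm in}b$.

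*Part 3.* We may assume that $\ell_F$ is large. The policy stops querying once $\kappa T\le\pi\nu$, so the final value of $T$ is at least $\pi\nu/\kappa$.

While $\ell\in[\ell_F/4,\ell_F/2]$, the threshold $\pi\nu/T$ on $g$ is therefore at most $Ce^{-\ell_F/2}$. Since $g(z)\ge ce^{-z^2}$ for $z\ge1$, the policy queries all $\zeta\in[1,\sqrt{\ell_F}/2]$. In this range $T\le Ce^{-\ell_F/4}$, so the query probability is at least $cT\sqrt{\ell_F}$.

On the other hand, $\dot\ell\le2G(0)\Gamma(\infty)T$. Each unit of $\ell$ in this range thus costs at least $c\sqrt{\ell_F}$ labels per dimension. We conclude that $b\ge c\,\ell_F^{3/2}$. ∎

## Appendix C. Schedules for the cumulative cost

### C.1 Proof of Result 4.1

The left side of (5) equals $\min_p\{L(\rho,p)-\lambda\mathbb E[p\varphi_\rho]\}$. It equals $L_0(\rho)$ at $\lambda=0$. Its derivative in $\lambda$ is $-F(\rho,\lambda)$, where

$$
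F(\rho,\lambda)=\mathbb E\big[\varphi_\rho\,\mathbb 1[e_\rho+\lambda\varphi_\rho\ge\Delta]\big]\ge F(\rho,0)>0 .
$$

The function $F$ is continuous. Thus $\lambda_h(\rho)$ is well defined and continuous, and it vanishes exactly at $\rho=\rho_h$.

Let $W(h)$ be the expression minimized in the statement. The time that $\tilde P_h$ needs to reach $\rho_h$ is

$$
\mathcal T(h)=\int_0^{\rho_h}\frac{d\rho}{F(\rho,\lambda_h(\rho))}.
$$

Since $\partial_h\lambda_h=-1/F$, Fubini's theorem gives

$$
W(h)=ht_F+\int_h^\Delta\mathcal T(h')\,dh' .
$$

The function $\mathcal T$ is continuous and tends to $0$ as $h\uparrow\Delta$. By (3), it tends to infinity as $h\downarrow0$. So $W$ has an interior minimum, which is below $W(\Delta^-)=\Delta t_F$. Every minimizer satisfies $\mathcal T(h)=t_F$.

Now take any control. If it ends at $\rho=0$, it costs at least $\Delta t_F$. Otherwise it ends at $\rho_h$ for some $h\in(0,\Delta)$. Its trajectory is nondecreasing, so (5) gives

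$$
L(\rho_t,p_t)\ge h+\lambda_h(\rho_t)\,\dot\rho_t ,
$$

with equality exactly for $\tilde P_h$. Integrating shows that the cost is at least $W(h)$.

For a minimizer $h$, the rule $\tilde P_h$ reaches $\rho_h$ at time $t_F$ and attains this bound. This identifies all optimal controls.

For $\rho>0$, the query set is $\{\bar\Phi(\zeta)+\lambda_h(\rho)(s^2/\rho)g(\zeta)\ge\Delta\}$. By Remark 2.2 it is an interval starting at $0$. It is strictly larger than the myopic interval whenever $\lambda_h(\rho)>0$. ∎

### C.2 Proof of Result 4.2

Constants may now depend on $\eta$ and $\Delta$. The function $A$ diverges at $0$ and at $\infty$, so it has a minimum $A^\star$. By Remark 2.2,

$$
\int_0^\infty\min(\Delta-A^\star g,\ \bar\Phi)=\min_z\{\Delta z+\psi(z)-A^\star\Gamma(z)\}=0. \tag{10}
$$

The minimizer is the unique solution of $\bar\Phi(z)+A^\star g(z)=\Delta$. In particular $z^\star>z^\circ$.

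*Fixed bands.* Consider the rule that queries when $\zeta\le z$, for a fixed $z>0$. It reaches $T\le1$ in finite time. Since $|G(T\zeta)-G(0)|\le T^2\zeta^2$, it then has

$$
\dot\ell=2G(0)T\,\Gamma(z)\,(1+O(T^2)),\qquad L=2G(0)T\,(\Delta z+\psi(z))\,(1+O(T^2)). \tag{11}
$$

Hence $\ell_t=\ln t+O(1)$, and the cost is $A(z)\ln t_F+O(1)$. Taking $z=z^\circ$ gives the myopic cost. Taking $z=z^\star$ gives the upper bound on $\mathcal R^\star$.

*Lower bound.* For any control, (10) and the same estimate on $G$ give $L-A^\star\dot\ell\ge-CT^3$. We also have $L\ge L_0(\rho)\ge ce^{-\ell}$ and $\dot\ell\le\kappa$. Treating $T\le1$ and $T>1$ separately yields

$$
L\ge A^\star\dot\ell\,(1-Ce^{-2\ell}).
$$

Average this bound and $L\ge ce^{-\ell}$, with weights $1-e^{\ell-\ell_F}$ and $e^{\ell-\ell_F}$. Integrating over time gives

$$
\mathcal R\ge A^\star\ell_F-C+c\,t_Fe^{-\ell_F}\ge A^\star\ln t_F-C' .
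$$

*The limit $\Delta\uparrow1/2$.* Here $z^\circ\sim\sqrt{2\pi}\,(1/2-\Delta)$ and $A(z^\circ)=G(z^\circ)/\Gamma(z^\circ)\sim2/(\eta(z^\circ)^2)$. Meanwhile $A^\star\le A(1)$ stays bounded. ∎

### C.3 Proof of Result 4.3

For $\eta=2$, an update multiplies $\|w\|^2$ by $1+4(\|x\|^2-1)Z^2/d$. Thus $\|w\|^2/d=q_0+o(1)$ throughout, and the limiting control queries $|Z|\le k/t$. Also

$$
g(z)=2z\psi(z),\qquad\Gamma(z)=\tfrac23\big[G(0)+(z^2-1)G(z)-z^3\bar\Phi(z)\big].
$$

The derivative of $\Gamma(z)/z$ has the sign of $zg-\Gamma$. The latter starts at $0$, has derivative $zg'$, and tends to $-\Gamma(\infty)$. So $\Gamma(z)/z$ increases up to a unique point $z_c$ and then decreases. At $z=\sqrt2$ we have $zg<0.15$ and $\Gamma>0.21$, so $z_c<\sqrt2$.

Put $J=\cot\theta$ and $z(t)=kJ/t$, which is the threshold in units of $\zeta$. Equation (3) becomes

$$
\dot J=2(1+J^{-2})\int_0^{z}g(r)\,G(r/J)\,dr,\qquad t\dot z=k\dot J-z. \tag{12}
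$$

*Part 1.* Suppose that $J\to\infty$. Since $k<k_c$, (12) gives $t\dot z\le-cz$ for large $t$, so $z\to0$. As $\Gamma(z)\le Cz^2$, we eventually have $t\dot z\le-3z/4$. Then $z=O(t^{-3/4})$ and $\dot J=O(t^{-3/2})$. This is integrable, which is a contradiction.

Hence $J$ increases to a finite limit. The running cost stays above a positive constant, because $L\ge L_0(\rho)$.

*Part 2.* We first show that $z(t)\ge z_c$ for all $t>0$. At time zero $\dot J=\mathbb E\varphi_0=2/\pi$. Since $k>k_c>6$, we have $z(0^+)=2k/\pi>z_c$.

Let $\alpha=J^{-2}$ and $m=z_c^2/2<1$. In the variable $r^2/2$, both $\psi(r)$ and $e^{-\alpha r^2/2}$ are decreasing. Chebyshev's integral inequality gives

$$
\int_0^{z_c}g(r)e^{-\alpha r^2/2}dr\ge\Gamma(z_c)\,\frac{1-e^{-\alpha m}}{\alpha m}\ge\frac{\Gamma(z_c)}{1+\alpha}.
$$

Whenever $z=z_c$, (12) thus gives $t\dot z\ge z_c(k/k_c-1)>0$. So $z$ never falls below $z_c$.

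It follows that $J\to\infty$. By (3), $z\le2k/\pi$. Equation (12) now reads

$$
t\dot z=\sqrt{2/\pi}\,k\,\Gamma(z)-z+o(1).
$$

The main term is positive on $[z_c,z_+)$ and negative beyond $z_+$. Hence $z\to z_+$ and $T\sim k/(z_+t)$. By (11) and (6), $L\sim A(z_+)/t$, which proves the claim.

*Part 3.* Write $A(z)=(\Delta+\psi(z)/z)\cdot z/\Gamma(z)$. The first factor has negative derivative, and the second is nonincreasing on $(0,z_c]$. So $A'<0$ on this interval, and $z^\star>z_c$. Thus $k^\star>k_c$ and $z_+(k^\star)=z^\star$. ∎

## Appendix D. Selectors beyond the margin

### D.1 Proof of Result 5.1

Let $p_t$ be an optimal margin control for either objective, with trajectory $\rho_t$. For $t>0$, it is the indicator of an interval whose upper endpoint $z_t$ is finite and continuous in $t$.

*A second informative direction.* Let $Y$ be the cosine of the angle between $w$ and $w_0$. By (7), there is $t_2\in(0,t_F]$ such that, under any selector, $Y\ge1/2$ on $[0,t_2]$ with high probability. Fix $t_1\in(0,t_2)$, and follow $p_t$ up to time $t_1$.

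At later rounds, define the unit vector $u\perp w$ by

$$
\frac{w_0}{\|w_0\|}=Y\frac w{\|w\|}-\sqrt{1-Y^2}\,u ,
$$

and let $\chi=\langle u,\beta\rangle/\|\beta\|$. Taking the inner product with $\beta/\|\beta\|$ gives $\sqrt{1-Y^2}\,\chi=Y\rho-o(1)$.

By Appendix A.1, the overlap stays above $\rho_{t_1}-o(1)$ and bounded away from $1$. So, with high probability, $\chi\ge\rho_{t_1}/3$ throughout $[t_1,t_2]$. Note that $Z^u$ can be computed from $\langle w,x\rangle$ and $\langle w_0,x\rangle$, and is independent of $Z$.

*The modified selector.* For small $\delta>0$, let $I_t$ be the interval around $z_t$ on each side of which $|Z|$ has probability $\delta$. When $t\in[t_1,t_2]$ and $|Z|\in I_t$, query if and only if $ZZ^u<0$. Otherwise follow $p_t$. The query probability is unchanged.

Given $Z=z>0$, we have

$$
Z^*=\rho z+\chi Z^u+\sqrt{s^2-\chi^2}\,Z' ,
$$

with $Z'$ an independent standard normal. The mistake indicator and the progress term for $\rho$ in (7) are both nonincreasing, nonconstant functions of $Z^*$. Conditioning on $Z^u<0$ therefore strictly increases both of their means. By compactness, the increase is at least some $c>0$ over the relevant values of $(z,\rho,\chi)$, independently of $\delta$. The case $Z<0$ is symmetric.

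Both rules query mass $\delta$ in $I_t$, and the conditional means vary by $O(\delta)$ across $I_t$. At a given overlap, the modification thus raises the drift by at least $c\delta-O(\delta^2)$. It lowers the running cost by at least the same amount. Fix $\delta$ so that this quantity exceeds $c\delta/2$.

*Comparison.* Let $D_t$ be the modified overlap minus $\rho_t$. Then

$$
D_t=\int_0^t(a_{t'}D_{t'}+E_{t'})\,dt'+o(1),
$$

where $|a|\le C$, $E\ge0$, and $E\ge c\delta/2$ on $[t_1,t_2]$. Variation of constants gives $D_t\ge-o(1)$ for all $t$, and $D_{t_F}\ge c'-o(1)$ for some $c'>0$. So the final error is strictly smaller.

Since $L(\rho,p)$ is nonincreasing in $\rho$, the cumulative cost also falls, by at least $c\delta(t_2-t_1)/2-o(1)$. Enforcing the hard budget changes only $o(d)$ decisions. ∎

### D.2 Proof of Result 5.2, part 1

This is the usual counting argument. Fix the samples, $w_0$ and the private randomness. As $\beta$ varies, the final iterate takes at most $2^{bd}$ values, since there are at most $bd$ binary answers. It also takes at most $(et_F)^d$ values, by Sauer's bound on the number of labelings by halfspaces.

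For a fixed vector, $\mathbb P(\sin\theta\le r)\le r^{d-1}$. A union bound shows that $\mathbb P(\sin\theta\le r)\to0$ for every $r<\max(2^{-b},1/(et_F))$. Finally, $\varepsilon\ge\sin\theta/\pi$. ∎

### D.3 Proof of Result 5.2, part 2

Fix a small $\delta>0$, a large $M$, and a small target accuracy $a$. The selector has two phases. The update (1) is applied to every queried sample in both.

**Phase 1: learning the target.** Let $\mathcal F_i$ be what the selector has seen after round $i$. Given $\mathcal F_i$, the target is a standard Gaussian conditioned on a convex cone. Let $\bar w$ and $\Sigma$ be its mean and covariance, and put $v=\operatorname{tr}\Sigma/d$.

We use the following case of the inequality of Brascamp and Lieb (1976). A standard Gaussian conditioned on a convex set of positive measure satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. In particular $\Sigma\preceq I$.

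This phase lasts $n_1=\lceil C_\delta\,d\ln(1/a)/a\rceil$ rounds. The selector queries $x$ when all of the following hold:

- $v>a^2$;
- $\|x\|\le2$;
- the posterior law of $\langle\beta,x\rangle$ is within Kolmogorov distance $\delta$ of $\mathcal N(0,v)$.

*Step 1: queries are frequent.* Let $V,V'$ be independent posterior copies of $\beta-\bar w$. Then $\operatorname{Var}\|V\|\le1$ and $\mathbb E\langle V,V'\rangle^2\le d$. As in Diaconis and Freedman (1984), for every real $r$,

$$
\mathbb E_x\Big|\mathbb E_Ve^{\mathrm ir\langle V,x\rangle}-e^{-r^2v/2}\Big|^2=\mathbb Ee^{-r^2\|V-V'\|^2/2d}-2e^{-r^2v/2}\,\mathbb Ee^{-r^2\|V\|^2/2d}+e^{-r^2v}\longrightarrow0 .
$$

The convergence is uniform over cones. By Lévy's continuity theorem, uniformly over cones with $v\in[a^2,1]$, the law of $\langle V,x\rangle$ is within $\delta/2$ of $\mathcal N(0,v)$ for all but a vanishing fraction of $x$.

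Doob's inequality for $\mathbb E[\|\beta\|^2\mid\mathcal F_i]$ shows that $\|\bar w\|^2\le2d$ at all rounds, with high probability. In that case $|\langle\bar w,x\rangle|\le\delta\sqrt v$ has probability at least $c\delta a$ while $v>a^2$. A shift of this size adds less than $\delta/2$ to the Kolmogorov distance. For large $d$, each round with $v>a^2$ is therefore a query with probability at least $c\delta a/2$.

*Step 2: each query is informative.* Let $\xi=\beta+\delta aN$, where $N$ is an independent standard Gaussian vector. For a queried sample, $y=1$ has posterior probability within $\delta$ of $1/2$.

The sign of $\langle\xi,x\rangle$ differs from $y$ only if $|\langle\beta,x\rangle|\le\delta a|\langle N,x\rangle|$. This has posterior probability at most $2\delta+2G(0)\,\delta\,\mathbb E|\langle N,x\rangle|\le4\delta$. By Fano's inequality, the conditional mutual information between $y$ and $\xi$ is at least

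$$
I_\delta=\operatorname{ent}(1/2-\delta)-\operatorname{ent}(4\delta).
$$

Here $\operatorname{ent}$ is the binary entropy in nats, and $I_\delta\to\ln2$ as $\delta\to0$.

*Step 3: there are few queries.* Let $j_i$ be minus the logarithm of the density of $\xi$ given $\mathcal F_i$, evaluated at $\xi$. Let $\mathcal S_i=\mathbb E[j_i\mid\mathcal F_i]$ be the corresponding entropy. Bayes' rule gives

$$
j_i-j_{i-1}=\sigma_i\ln\frac{\mathbb P(y_i\mid\mathcal F_{i-1},x_i)}{\mathbb P(y_i\mid\mathcal F_{i-1},x_i,\xi)} .
$$

By Step 2, $\mathcal S_i+I_\delta\mathcal Q_i$ is a supermartingale, where $\mathcal Q_i$ counts the queries so far. The increments of $j_i$ have $L^2$ norm at most $3$, because $p\ln^2p\le4/e^2$ on $[0,1]$.

The gradient of $j_i$ in $\xi$ is $\mathbb E[N\mid\xi,\mathcal F_i]/(\delta a)$. The Brascamp–Lieb inequality for the pair $(\beta,N)$ thus gives $\operatorname{Var}(j_i\mid\mathcal F_i)\le2d/(\delta a)^2$. Now

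$$
\mathcal S_{i+m}-\mathcal S_i=\mathbb E\big[(j_{i+m}-j_i)+(j_i-\mathcal S_i)\mid\mathcal F_{i+m}\big].
$$

Over a block of $m\le\lceil\sqrt d\rceil$ rounds, the supermartingale increment therefore has $L^2$ norm $O(\sqrt d)$. There are $O(\sqrt d)$ blocks, so the centered block increments sum to $O(d^{3/4})$ in $L^2$.

The entropy $\mathcal S_i$ is always at least that of $\delta aN$. Hence, with high probability,

$$
I_\delta\mathcal Q_{n_1}\le\frac d2\ln\big(1+(\delta a)^{-2}\big)+o(d)\le d\ln\frac2{\delta a}. \tag{13}
$$

If $C_\delta$ is large enough, Step 1 and (13) force $v\le a^2$ by round $n_1$, with high probability. Since $\operatorname{Var}\|V\|\le1$, we then have $\|\beta-\bar w\|\le(a+o(1))\sqrt d$. Thus $u=\bar w/\|\bar w\|$ makes an acute angle $\alpha$ with $\beta$, and $\sin\alpha\le2a$.

**Phase 2: steering the iterate.** Keep $u$ fixed, and let $s_u=\sqrt{1-(\rho^u)^2}$. By (8), the phase starts with $\rho^u\ge-1/20$ with high probability, provided $a$ is small. Until $s_u\le10a$, query when

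$$
Z\in[Ms_u,\,2Ms_u]\qquad\text{and}\qquad Z^u\in[-2Ms_u,\,-Ms_u].
$$

Make no queries afterwards.

Write $Z=\rho^uZ^u+s_uZ^\perp$, where $Z^\perp$ is a standard normal independent of $Z^u$. The first condition confines $Z^\perp$ to an interval of length $M$ inside $[-4M,4M]$. The query probability is thus at least $c_Ms_u$.

Condition on $\beta$, the past and a queried pair $(Z,Z^u)$. Then $Z^*$ is Gaussian, with mean at most

$$
-Ms_u\cos\alpha+4M\sin\alpha<0 .
$$

A query is therefore a mistake, and triggers an update, with probability at least $1/2$. While $\rho^u\ge-1/10$, each update contributes to (7) at least

$$
\eta M^2s_u^2-\tfrac{4}{10}\eta M^2s_u^2\ge\tfrac12\eta M^2s_u^2 .
$$

By (7), $\rho^u$ stays above $-1/10$ with high probability. Moreover, $\operatorname{artanh}\rho^u$ grows by at least $\eta M^2/4$ per $d$ queries, up to a total error $o(1)$. At the stopping level $s_u=10a$, we have $\operatorname{artanh}\rho^u\le\ln(1/(5a))$. With high probability, the phase thus ends within

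$$
\frac{4d}{\eta M^2}\ln\frac1a\ \text{ queries},\qquad\frac{C_{M,\eta}\,d}{a}\ln\frac1a\ \text{ rounds}.
$$

The final angle to $\beta$ is at most $\arcsin(10a)+\arcsin(2a)$, so $\varepsilon\le5a$.

**Choice of parameters.** Fix $\delta'>0$. Choose $\delta$ small and $M$ large, independently of $a$. By (13), with high probability the two phases together use at most

$$
d\big[(1+\delta')\log_2(1/a)+C\big]\ \text{ labels},\qquad Cd\,a^{-1-\delta'}\ \text{ rounds},
$$

where $C$ depends only on $\delta'$ and $\eta$. Take $a=C'\max(2^{-b},1/t_F)^{1/(1+\delta')}$, with $C'$ large enough to meet both constraints. If this $a$ is not small, the claimed bound is trivial.

The selector stops querying if it reaches the budget, which happens with vanishing probability. Since $\varepsilon\le1$, we obtain $\limsup_d\mathbb E\varepsilon\le5a$. As $\delta'$ is arbitrary, the result follows. ∎
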